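# The Snow in List-Mode Maximum Likelihood Images: An Asymptotic Law for an Ideal Scanner with Uniform Background

Claude

*Autonomous unpublished manuscript*

**Abstract—Maximum likelihood (ML) images in emission tomography are snowy: many voxels are exactly zero and the others are too bright. We determine this snow asymptotically for list-mode data from an ideal line-integral scanner in dimension $d=2$ or $3$. We assume a known positive uniform background and a Lipschitz activity bounded away from zero. The grid has $n^d$ voxels, and the dose $t$ lies between $Q^{1+\epsilon}$ and $Q^{2-\epsilon}$, where $Q=n^{d-1}$. Up to a vanishing $\ell_1$ error, every ML image equals the thresholded noise in a single backprojection. If the maximizer is unique, or is an extreme point of the set of maximizers, its number of nonzero voxels is asymptotic to an explicit constant times $\sqrt{tQ\log(n^{d+1}/t)}$. These voxels have an explicit spatial density, and their values are locally exponentially distributed.**

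**Index Terms—Emission tomography, list-mode data, maximum likelihood, Poisson process, sparsity.**

## I. Introduction

In *list-mode* positron emission tomography (PET) each detected event is stored separately, and the image is estimated by maximizing a mixture likelihood [1], [2]. Byrne [1] proved convergence of the list-mode expectation maximization (EM) iteration by treating it as a boundary case of a method with gamma priors. He observed that this boundary case loses the protection of the prior. Nothing keeps voxel values away from zero, so the limit can be snowy, with zeros scattered in a seemingly random pattern.

A convergence theorem does not say what the limit looks like. How many voxels survive, which ones, and how bright are they? The general results known to us bound the number of survivors by the number of data values. In list-mode that is the number of events, which often exceeds the number of voxels.

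In this paper we answer the three questions for an ideal scanner with a known uniform background and a positive Lipschitz activity. We work in the range of doses for which list-mode storage is intended: many events cross each voxel, but most lines of response carry none. In this range the maximizer is asymptotically given by a formula. One backprojects the noise in the data, subtracts a smooth threshold, and keeps the positive part. For unique or extreme maximizers the formula also identifies the exact zeros, apart from a negligible set of voxels. The number of survivors grows roughly as the *square root* of the dose.

Section II reviews earlier work. The model is described in Section III and the theorem is stated in Section IV. Section V gives the resulting law for the snow. The proofs are in the Appendix.

## II. A Brief History of the Snowy Image

The roughness of ML images was noticed soon after Shepp and Vardi [3] applied the EM algorithm to emission tomography. Snyder and Miller [4] proposed sieves as a remedy, and Shepp and Vanderbei [5] examined the reconstruction problem through linear programming.

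Byrne [6] showed that, under a rank condition, inconsistent data in $I$ bins lead to a unique maximizer with at most $I-1$ nonzero voxels. The corresponding bound for mixtures, in terms of the sample size, is due to Lindsay [7]. Mair, Rao and Anderson [8] and Pouchol and Verdier [9] treated the image as a measure, and [9] gives conditions under which maximizers must be sparse. Similar spikiness has recently been discussed in cryo-electron microscopy [10]. For mixtures of one-dimensional exponential families, Polyanskiy and Wu [11] showed by complex analysis that the number of atoms can be far below the sample size. We know of no earlier asymptotic formula for the number, location or brightness of the nonzero voxels in tomography.

For Gaussian data, Stein's identity relates the expected number of free parameters in a constrained fit to the covariance between the fit and the noise [12], [13]. Our count is modeled on that idea. A list of events cannot be differentiated, so we use the Mecke formula and two inequalities for the effect of appending one event. We also use Maurey's sampling argument in the form given in [14], and moment bounds in the style of [15].

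## III. The List-Mode Model

Let $d\in\{2,3\}$. Divide $\Omega=[0,1]^d$ into $J=n^d$ equal cubes $V_j$ with centers $u_j$, indexed by $j\in\{1,\dots,n\}^d$. Put $Q=n^{d-1}$.

An event is a line $z=(\theta,y)$ meeting $\Omega$, with direction $\theta$ and offset $y\in\theta^\perp$. Let $d\mu=d\theta\,dy$, where $d\theta$ is the uniform probability on directions. Events from the $j$th voxel have the probability density

$$f_j(z)=J\cdot\operatorname{length}(z\cap V_j)$$

with respect to $\mu$. For a vector $x$ write $Ax=\sum_jx_jf_j$ and $\lambda_x=b+Ax$. The known constant $b>0$ represents accidental coincidences. This term is not present in [1].

Let $p$ be a strictly positive Lipschitz function on $\Omega$. The true image is $x_j^*=\int_{V_j}p$, and $\lambda^*=\lambda_{x^*}$. The list $z_1,\dots,z_N$ is a Poisson process with intensity $t\lambda^*\mu$. Except for constants, its log likelihood is

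$$L(x)=\sum_{k=1}^N\log\lambda_x(z_k)-t\sum_jx_j. \tag{3.1}$$

We assume that, for a fixed $\epsilon>0$,

$$Q^{1+\epsilon}\le t\le Q^{2-\epsilon}. \tag{3.2}$$

About $t/Q$ events cross each voxel, and the grid distinguishes about $Q^2$ lines of response. Thus (3.2) is the list-mode range described in Section I.

Let $\hat x$ be any maximizer of $L$ over $x\ge0$, chosen as a measurable function of the unordered list. Put $\hat\lambda=\lambda_{\hat x}$ and $S=\{j:\hat x_j>0\}$. The optimality conditions are

$$\sum_k\frac{f_j(z_k)}{\hat\lambda(z_k)}\le t,\qquad\text{with equality for }j\in S. \tag{3.3}$$

They imply $\|\hat x\|_1\le N/t$.

We call $\hat x$ *extreme* if it is an extreme point of the compact convex set of maximizers. A unique maximizer is extreme. For an extreme maximizer the columns $(f_j(z_k))_k$, $j\in S$, are linearly independent. Indeed, a linear relation $v$ among them has $\sum_jv_j=0$ by (3.3), so $\hat x\pm\eta v$ would be maximizers for small $\eta$.

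## IV. The Thresholded Backprojection

Define

$$\xi_j=\frac1t\sum_k\frac{f_j(z_k)}{\lambda^*(z_k)}-1,\qquad G_{ij}=\int\frac{f_if_j}{\lambda^*}\,d\mu,\qquad q_j=G_{jj}.$$

The vector $\xi$ is the noise in the backprojection computed by one EM step from the true image. It has mean zero and covariance $G/t$.

*The Thresholded Backprojection:*

$$\tilde x_j=\frac{(\xi_j-\tau_j)_+}{q_j},\qquad\text{where }\tau_j\text{ is the number for which }E\tilde x_j=x_j^*. \tag{4.1}$$

Put $\tilde S=\{j:\xi_j>\tau_j\}$. Since $\tilde x$ involves the true activity, it serves to describe the ML image and is not an estimator.

**Theorem 4.1:** In the model of Section III, assume (3.2). There are $c>0$ and $n_0$, depending only on $d,p,b,\epsilon$, such that the following hold for $n\ge n_0$.

1) For every choice of maximizer,

$$E\|\hat x-\tilde x\|_1\le n^{-c}. \tag{4.2}$$

2) For every choice of extreme maximizer,

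$$E|S\triangle\tilde S|\le n^{-c}\sqrt{tQ}. \tag{4.3}$$

The following heuristic may help in reading the proof. Near the true projections, $L/t$ resembles $\langle\xi,x-x^*\rangle-\frac12(x-x^*)^TG(x-x^*)$. The long-range part of $G$ forces local averages of $x$ to be correct. Subject to that constraint, it pays to move all the mass to the few voxels where $\xi_j$ is largest. These are mostly far apart, so only the diagonal of $G$ limits their brightness. This leads to (4.1), with $\tau$ as a Lagrange multiplier.

Part 2) does not follow from part 1), because very faint voxels hardly affect the $\ell_1$ norm. They are excluded by a separate argument.

## V. Some Consequences of the Theorem

Let $Xp(u,\theta)$ be the integral of $p$ along the line through $u$ in direction $\theta$. Define

$$\gamma(\theta)=\int_{\theta^\perp}\operatorname{length}\big((\theta,y)\cap\Omega\big)^2\,dy,\qquad q(u)=\int\frac{\gamma(\theta)}{b+Xp(u,\theta)}\,d\theta,$$

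and

$$\Lambda=\sqrt{t\,n^{d-1}\log(n^{d+1}/t)}.$$

The limits below are in probability, as $n\to\infty$ subject to (3.2).

### A. The Law of the Snow

**Corollary 5.1:** For extreme maximizers,

$$\frac{|S|}{\Lambda}\to\int_\Omega p(u)\sqrt{q(u)}\,du. \tag{5.1}$$

More generally, for every bounded continuous $\Theta$ on $\Omega\times[0,\infty)$,

$$\frac1\Lambda\sum_{j\in S}\Theta(u_j,\Lambda\hat x_j)\to\int_\Omega\int_0^\infty\Theta(u,s)\,p(u)q(u)\,e^{-s\sqrt{q(u)}}\,ds\,du. \tag{5.2}$$

Near $u$ there are therefore about $\Lambda p(u)\sqrt{q(u)}$ nonzero voxels per unit volume. Their values are exponentially distributed with mean $1/(\Lambda\sqrt{q(u)})$. This mean depends on $p$ only through line integrals, so the ML image represents local contrast mainly through the number of bright voxels.

Throughout (3.2), $\Lambda$ is smaller than both $J$ and the expected number of events by a power of $n$. For example, if $d=3$ and $t=J$, then $\Lambda=J^{5/6}\sqrt{\log n}$.

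### B. Averaging and Smoothing

**Corollary 5.2:** For every choice of maximizer, $\|\hat x-x^*\|_1\to2\int_\Omega p$. On the other hand, $\sum_j\zeta(u_j)\hat x_j\to\int_\Omega\zeta p$ for every continuous $\zeta$.

Byrne [1] discusses whether snow could be removed by averaging different maximizers, and rejects this for binned data on grounds of uniqueness. Since an average of maximizers is a maximizer, Corollary 5.2 gives the same conclusion here without uniqueness, even when there are far more voxels than events.

## VI. Closing Remarks

For the ideal scanner considered here, the pattern of zeros in the ML image is set by the high exceedances of one noise field. The theorem does not cover zero background, cold regions, detector blur, time-of-flight information or doses outside (3.2). It concerns maximizers and says nothing about early EM iterates. The errors in Theorem 4.1 decay as powers of $n$, but the closed form $\Lambda$ retains only the leading logarithm of the threshold. On grids of moderate size (5.1) may therefore be only a rough guide.

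## Appendix: Proof of the Theorem

### A. Conventions

Constants $c,C>0$ depend only on $d,p,b,\epsilon$ and may change from line to line. We take $n$ large. Put

$$\sigma=\sqrt{Q/t},\qquad K=\sqrt{tQ}=t\sigma=Q/\sigma,\qquad R=J/K=n\sigma.$$

By (3.2), each of $\sigma$, $1/R$ and $t/Q^2$ is at most $n^{-c}$. Also $\Lambda=K\sqrt{2\log R}$.

Let $\nu=\lambda^*\mu$, and let $\nu_t$ put mass $1/t$ at each event. We write $\nu F$ and $\nu_tF$ for integrals. Put $h_x=A(x-x^*)/\lambda^*$, with $\hat h$ and $\tilde h$ corresponding to $\hat x$ and $\tilde x$. For $x\ge0$ we have $h_x\ge-1+c$. Let

$$r_{ij}=(1+|i-j|)^{1-d},\qquad \rho_j(z)=n\operatorname{dist}(u_j,z).$$

We write $j\in z$ when $f_j(z)>0$.

An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. Following [16], $Y\prec a$ means that $Y\le n^\eta a$ is overwhelming for every $\eta>0$, uniformly in the parameters. All random quantities below are bounded by a fixed power of $n+N$. We may therefore assume overwhelming events when taking expectations. In particular, for $Y\ge0$ and deterministic $a\ge n^{-C}$, $Y\prec a$ implies $EY^m\le n^{o(1)}a^m$ for each fixed $m$.

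A superscript $z$ means that the event $z$ has been appended to the list, and a superscript $(k)$ that $z_k$ has been deleted. We use the Mecke formula and the Poincaré inequality [17]:

$$E\,\nu_tF=E\int F^z(z)\,d\nu(z), \tag{A.1}$$

$$\operatorname{Var}Y\le t\,E\int(Y^z-Y)^2\,d\nu=E\sum_k(Y-Y^{(k)})^2. \tag{A.2}$$

Here $F$ is a function on lines that may depend on the list.

### B. The Geometry

Elementary geometry gives $b\le\lambda^*\le C$, $f_j\le CQ$, and

$$\mu\{\rho_j\le s\}\le Cs^{d-1}/Q,\qquad \mu\{f_if_j>0\}\le Cr_{ij}/Q,\qquad G_{ij}\le CQr_{ij}.$$

Summing along a line gives

$$\sum_{i\in z}r_{ij}\le C(1+\rho_j(z))^{2-d}\log n. \tag{A.3}$$

**Fact 1:**

a) We have $c\le q\le C$, $|q(u)-q(u')|\le C|u-u'|^{1/2}$, and $q_j/Q=q(u_j)+O(n^{-1/2})$.

b) There are functions $w_j$ such that $\int w_jf_i\,d\mu=\delta_{ij}$, $|w_j|\le C(1+\rho_j)^{-d}$, and $\int(\sum_js_jw_j)^2d\mu\le C\|s\|_2^2/Q$ for all $s$.

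c) There is a constant $\bar r<1$ such that $G_{ij}\le\bar r\sqrt{q_iq_j}$ for $i\ne j$.

d) Suppose $|s_j|\le C$ and $|s_i-s_j|\le C(|u_i-u_j|^{1/2}+n^{-c})$. For $1/n\le\eta\le1$ there is a function $w$ with $|w|\le C\eta^{-d}$ and $|\int wf_j\,d\mu-s_j|\le C(\eta^{1/2}+n^{-c})$ for all $j$.

*Proof:* The integrals of $p$ along two lines of direction $\theta$ at distance $s$ differ by at most $C\min(1,s/\min_m|\theta_m|)$. The average of this bound over $\theta$ is at most $C\sqrt s$. Moreover $\lambda^*=b+Xp+O(1/n)$, $\int f_j^2\,dy=Q\gamma(\theta)$, and $c\le\gamma\le C$. This proves a).

For smooth compactly supported $\zeta$ with Fourier transform $\hat\zeta$, consider the filtered projection

$$W\zeta(\theta,y)=c_d\int_{\theta^\perp}|\omega|\,\hat\zeta(\omega)e^{i\omega\cdot y}\,d\omega.$$

With the proper $c_d$, the inversion and Plancherel formulas for the X-ray transform [18] give

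$$\int f_j\,W\zeta\,d\mu=J\int_{V_j}\zeta,\qquad \int(W\zeta)^2d\mu\le C\int|\omega||\hat\zeta|^2\le C\|\zeta\|_2\|\nabla\zeta\|_2.$$

Let $\zeta_0$ be a smooth bump of integral one supported in $(-\frac12,\frac12)^d$. Put $\zeta_j(u)=\zeta_0(n(u-u_j))$ and $w_j=W\zeta_j$. The two formulas give the first and third assertions of b). The second follows by scaling, since the half-Laplacian of a smooth bump in $d-1$ variables decays as $|y|^{-d}$.

By b), $\|v\|_2^2=\int(\sum_jv_jw_j)Av\,d\mu\le CQ^{-1/2}\|v\|_2(v^TGv)^{1/2}$. Thus $v^TGv\ge cQ\|v\|_2^2$. Since $q_j\le CQ$, c) follows.

For d), take the step function equal to $s_j$ on $V_j$. Extend it to the unit neighborhood of $\Omega$ by nearest-point projection, and by zero beyond. Let $\zeta$ be its mollification at scale $\eta$, and take $w=W\zeta$. The Fourier transform of the mollifier gives $|w|\le C\eta^{-d}$. ∎

### C. The Noise

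Put $\hat G_{ij}=\nu_t(f_if_j/\lambda^{*2})$. Bernstein's inequality for Poisson sums gives

$$|\xi_j|\prec\sigma,\qquad|\hat G_{ij}-G_{ij}|\prec Q\sigma,\qquad\hat G_{ij}\prec Q(r_{ij}+\sigma^2). \tag{A.4}$$

It also shows that $N\le Ct$ and $\max_j\nu_tf_j\le C$ are overwhelming.

Write $\sigma_j=\sqrt{q_j/t}$ and $\tau_j=\sigma_ja_j$. Let $\bar\Phi$ be the standard normal tail. One event changes $\xi_j/\sigma_j$ by at most $C\sigma$, so its $m$th cumulant is at most $(C\sigma)^{m-2}$ for $m\ge3$. Under this condition, Cramér's theorem in cumulant form [19, Ch. 2] states that

$$\Pr(\xi_j>\sigma_ja)=\bar\Phi(a)\big(1+O(\sigma(1+a^3))\big),\qquad0\le a\le c\sigma^{-1/3}. \tag{A.5}$$

**Fact 2:** Uniformly in $j$, we have $a_j\sim\sqrt{2\log R}$. For fixed $s\ge0$, and for $0\le\eta\le1/\log n$,

$$\Pr(\Lambda\tilde x_j>s)\sim\Lambda x_j^*\sqrt{q(u_j)}\,e^{-s\sqrt{q(u_j)}}, \tag{A.6}$$

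$$\Pr(|\xi_j-\tau_j|\le\eta\sigma)\le n^{o(1)}(\eta+\sigma)/R. \tag{A.7}$$

There is a function $w_0$ such that

$$|w_0|\le\sigma^{3/4},\qquad\max_j\Big|\int w_0f_j\,d\mu-\tau_j\Big|\le n^{-c}\sigma. \tag{A.8}$$

*Proof:* Let $\Psi(a)=\int_a^\infty\bar\Phi$. Integrate (A.5), using Bernstein's inequality beyond $\log n$. The condition $E\tilde x_j=x_j^*$ becomes

$$\Psi(a_j)=(1+O(n^{-c}))\sqrt{tq_j}\,x_j^*,$$

and the right side is of order $1/R$. This gives the asymptotics of $a_j$. Since $\bar\Phi(a)\sim a\Psi(a)$ and $\bar\Phi(a+s/a)\sim e^{-s}\bar\Phi(a)$, (A.6) follows from (A.5). So does (A.7).

The derivative of $-\log\Psi$ is bounded below by a positive constant on $[0,\infty)$. By Fact 1a, therefore, $|a_i-a_j|\le C(|u_i-u_j|^{1/2}+n^{-c})$. To obtain (A.8), apply Fact 1d to $s_j=\tau_j/(\sigma\log n)$ with $\eta=\sigma^{1/(5d)}$. ∎

Let $U=\{j:\xi_j>\tau_j-\sigma/\log n\}$. This set contains $\tilde S$. It also contains every voxel where $\tilde x$ can change when one event is appended or deleted, because one event changes $\xi_j$ by at most $C\sigma^2$.

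**Fact 3:** For deterministic weights $\alpha_j\ge0$,

$$\sum_{j\in U}\alpha_j\prec R^{-1}\sum_j\alpha_j+\max_j\alpha_j. \tag{A.9}$$

There is $c_1>0$ such that, with $\ell=n^{c_1}$, we have $\ell/R\le n^{-c}$ and

$$E\,\#\{(i,j)\in U^2:0<|i-j|\le\ell\}\le n^{-c}K. \tag{A.10}$$

*Proof:* Fix $m$ distinct voxels, and let $V$ be the variance of the sum of their variables $\xi_j/\sigma_j$. By Bernstein's inequality and Fact 2, they all lie in $U$ with probability at most $R^{-m^2/V}n^{o(1)}$.

If their mutual distances are at least $\log n$, then $V=m+o(1)$. Split the grid into $\lceil\log n\rceil^d$ sublattices with this separation. On each, expand the $m$th power of the left side of (A.9) and group equal indexes. The $m$th moment is at most $n^{o(1)}$ times the $m$th power of the right side. Markov's inequality gives (A.9).

For any two distinct voxels, $V\le2(1+\bar r)$. The expectation in (A.10) is therefore at most $n^{o(1)}K\ell^dR^{-(1-\bar r)/(1+\bar r)}$, and a small $c_1$ suffices. ∎

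There is a family of $n^C$ lines such that each line $z$ has a member $z'$ with $|\rho_j(z)-\rho_j(z')|\le1$ for all $j$. Our applications of (A.9) to weights depending on a line therefore hold simultaneously for all lines. In particular,

$$|U|\prec K,\qquad\sum_{i\in U}r_{ij}\prec\frac1\sigma,\qquad\sup_z\sum_{j\in U}(1+\rho_j(z))^{-d}\prec\frac1\sigma. \tag{A.11}$$

Hence $\sup_z|U\cap z|\prec1/\sigma$. By (A.4), $\tilde x_j\prec1/K$, so $\|\tilde x\|_1\prec1$.

### D. The Thresholded Image

**Fact 4:** For each line $z$, $|\tilde h(z)|\prec\sqrt\sigma$. Moreover,

$$\int f_j\tilde h\,d\mu=q_j\tilde x_j+T_j+e_j, \tag{A.12}$$

where $T_j\ge0$, $E\sum_jT_j\tilde x_j\le n^{-c}\sigma$, and the event $\max_j|e_j|\le n^{-c}\sigma$ is overwhelming.

*Proof:* Let $F=\sum_i\alpha_i\tilde x_i$ with $\alpha_i\ge0$. Appending an event $z$ increases $F$, and deleting it decreases $F$, by at most

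$$\frac C{tQ}\sum_{i\in U}\alpha_if_i(z). \tag{A.13}$$

Put $\Gamma=t\int(F^z-F)^2d\nu+\sum_k(F-F^{(k)})^2$. Apply (A.2) to $Y^m$, using the first form for $Y=(F-EF)_-$ and the second for $Y=(F-EF)_+$. By monotonicity, in both cases

$$EY^{2m}\le(EY^m)^2+m^2E[Y^{2m-2}\Gamma].$$

Start from $EY^2\le E\Gamma$, use Hölder's inequality, and double $m$ repeatedly. This gives $EY^{2m}\le C_mE\Gamma^m$ when $m$ is a power of two. Thus $\Gamma\prec a^2$ implies $|F-EF|\prec a$.

First take $\alpha_i=f_i(z)$, so that $F-EF=\lambda^*(z)\tilde h(z)$. By (A.3), (A.4), (A.11) and (A.13),

$$\Gamma\le\frac Ct\sum_{i,j\in U\cap z}(G_{ij}+\hat G_{ij})\prec\sigma^2\sum_{i,j\in U\cap z}(r_{ij}+\sigma^2)\prec\sigma.$$

This proves the first assertion.

Next take $F=F_j=\sum_{|i-j|>\ell}G_{ij}\tilde x_i$. By (A.3) and (A.9), the quantity (A.13) is $\prec\sigma^2g(z)$ for all $z$, where

$$g(z)=(\ell+\rho_j(z))^{1-d}+R^{-1}(1+\rho_j(z))^{2-d}.$$

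Integration gives $Q\int g^2d\mu\le C(\ell^{1-d}+R^{-2}n^{3-d}\log n)$, and $R^{-2}n^{3-d}=t/Q^2$. Since $g$ is bounded, $\sum_kg(z_k)^2\prec t\int g^2d\mu+1$. Therefore

$$\Gamma\prec\sigma^2(\ell^{-1}+t/Q^2+\sigma^2),$$

and $|F_j-EF_j|\le n^{-c}\sigma$ is overwhelming.

The left side of (A.12) is $\sum_iG_{ij}(\tilde x_i-x_i^*)$. Hence (A.12) holds with

$$T_j=\sum_{0<|i-j|\le\ell}G_{ij}\tilde x_i,\qquad e_j=F_j-EF_j-\sum_{|i-j|\le\ell}G_{ij}x_i^*.$$

The last sum is at most $C\ell/n=C\sigma\ell/R$. The bound on $E\sum_jT_j\tilde x_j$ follows from (A.10) and $\tilde x_j\prec1/K$. ∎

The effect of an appended event on its own line satisfies

$$0\le\tilde\Delta(z):=A(\tilde x^z-\tilde x)(z)\le\sum_{j:\ \xi_j>\tau_j-C\sigma^2}\frac{f_j(z)^2}{tq_j\lambda^*(z)}\prec\sigma. \tag{A.14}$$

### E. Appending One Event

For a line $z$, put $\delta=\hat x^z-\hat x$, $\Delta(z)=A\delta(z)$, and $\lambda_+(z)=\hat\lambda(z)+\Delta(z)$. Define a positive semidefinite form, depending on $z$, by

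$$[y,y']=\lambda_+(z)\sum_{k=1}^N\frac{Ay(z_k)\,Ay'(z_k)}{\hat\lambda(z_k)\,\hat\lambda^z(z_k)}.$$

**Fact 5:** We have $[\delta,\delta]\le\Delta(z)$, so $\Delta\ge0$. For every $y\ge0$ supported on $S$, we have $[y,\delta]\ge Ay(z)$. Also

$$E\int\Delta\,d\mu=E\langle\xi,\hat x\rangle\le n^{o(1)}\sigma. \tag{A.15}$$

*Proof:* Let $g=\nabla L(\hat x)$ and $g'=\nabla L^z(\hat x^z)$. Subtraction gives, for every $y$,

$$[y,\delta]=Ay(z)+\lambda_+(z)\langle g-g',y\rangle.$$

By optimality, $\langle g,\delta\rangle\le0\le\langle g',\delta\rangle$. Also $g=0$ on $S$ and $g'\le0$. These facts give the two inequalities. The identity in (A.15) is (A.1) for $F=A\hat x/\lambda^*$. The bound follows from (A.4) and $\|\hat x\|_1\le N/t$. ∎

### F. Proof of Part 1)

Choose $\kappa=n^{-c_2}$, with $c_2>0$ so small that $\kappa\ge\sigma^{1/4}$ and $\kappa$ exceeds the factors $n^{-c}$ in (A.8) and Fact 4. The lines on which $|\tilde h|>\kappa/2$ have expected measure smaller than every power of $1/n$, and we disregard them. Put $v=\hat x-\tilde x$.

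*Step 1: Comparing likelihoods.* With $\phi(h)=h-\log(1+h)$,

$$t^{-1}\big(L(x)-L(x^*)\big)=\langle\xi,x-x^*\rangle-\nu_t\phi(h_x).$$

Comparing $\hat x$ with $x^*$ and with $\tilde x$ gives

$$\nu_t\phi(\hat h)\prec\sigma,\qquad\nu_t\phi(\hat h)\le\nu_t\phi(\tilde h)+\langle\xi,v\rangle. \tag{A.16}$$

Let $\psi(h)=h^2/2$ for $|h|\le\kappa$ and $\psi(h)=\kappa|h|-\kappa^2/2$ otherwise. Let $\chi(h)=\min(h^2,|h|)\,1\{|h|>4\kappa\}$. Then

$$\phi\ge(1-C\kappa)\psi+\chi/20.$$

For $|h|\le4\kappa$ this is Taylor's formula. For $|h|>4\kappa$ it follows from $\phi\ge0.3\chi$ and $\psi\le\chi/4$.

Since $\psi$ is $\kappa$-Lipschitz, (A.1) and (A.15) give

$$E\,\nu_t\psi(\hat h)\ge E\,\nu\psi(\hat h)-n^{o(1)}\kappa\sigma.$$

By (A.1), Fact 4 and (A.14),

$$E\,\nu_t\phi(\tilde h)=E\,\nu\phi(\tilde h+\tilde\Delta/\lambda^*)\le E\,\nu\psi(\tilde h)+n^{o(1)}\sigma^{3/2}.$$

With (A.16), these bounds show that $E\,\nu\psi(\hat h)\le n^{o(1)}\sigma$ and

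$$E\Big[\nu\psi(\hat h)-\nu\psi(\tilde h)+\tfrac1{20}\nu_t\chi(\hat h)\Big]\le E\langle\xi,v\rangle+n^{o(1)}\kappa\sigma. \tag{A.17}$$

Because $\psi''=1$ within $\kappa/2$ of $\tilde h$,

$$\psi(\hat h)-\psi(\tilde h)\ge\tilde h(\hat h-\tilde h)+\tfrac12\psi(\hat h-\tilde h).$$

By (A.12) and $\hat x\ge0$, the $\nu$-integral of the first term on the right is at least

$$\sum_jq_j\tilde x_jv_j-\sum_jT_j\tilde x_j-\kappa\sigma\|v\|_1.$$

The definition (4.1) gives

$$\sum_j(\xi_j-q_j\tilde x_j)v_j=\langle\tau,v\rangle-\sum_j(\tau_j-\xi_j)_+\hat x_j.$$

Finally, $ws\le\psi(s)/4+2w^2$ whenever $|w|\le\kappa/4$. Hence (A.8) gives

$$\langle\tau,v\rangle\le\tfrac14\nu\psi(\hat h-\tilde h)+C\sigma^{3/2}+\kappa\sigma\|v\|_1.$$

Substituting in (A.17) and using $\|v\|_1\prec1$, we obtain

$$E\Big[\nu\psi(\hat h-\tilde h)+\nu_t\chi(\hat h)+\sum_j(\tau_j-\xi_j)_+\hat x_j\Big]\le n^{o(1)}\kappa\sigma. \tag{A.18}$$

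*Step 2: Lines with a large error.* Put $\beta=\kappa^{1/4}$. The function $h\,1\{h>3\beta\}$ is nondecreasing and at most $\chi(h)/\beta$. Since $\Delta\ge0$, (A.1) and (A.18) give

$$E\,\nu\big(\hat h\,1\{\hat h>3\beta\}\big)\le E\,\nu_t\chi(\hat h)/\beta\le n^{o(1)}\beta^3\sigma. \tag{A.19}$$

For negative errors we use sampling. Assume $N\le C_0t$, so that $\|\hat x\|_1\le C_0$. Given the list, draw a random vector equal to $C_0$ times the $j$th coordinate vector with probability $\hat x_j/C_0$, and to zero with the remaining probability. Let $y$ be the average of $m=\lceil Q\beta^{-2}\log^2n\rceil$ independent draws.

For each line, $Ay(z)$ is an average of variables in $[0,CQ]$ with mean $A\hat x(z)$. By Chernoff's bounds, each of the implications

$$\hat h(z)<-3\beta\ \Rightarrow\ h_y(z)<-2\beta\ \Rightarrow\ \hat h(z)<-\beta$$

fails with probability at most $e^{-c\log^2n}$. For some $y$, therefore, the failures have $(\nu+\nu_t)$-measure at most $Ce^{-c\log^2n}$.

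There are at most $(J+1)^m$ possible vectors $y$. For a fixed set $H$ of lines, $\Pr(\nu_tH<\nu H/2)\le e^{-t\nu H/8}$. By a union bound it is overwhelming that $\nu H\le2\nu_tH+Cm\log n/t$ for all the sets $H=\{h_y<-2\beta\}$. Since $1\{h<-\beta\}\le\chi(h)/\beta^2$, we conclude that

$$E\,\nu\{\hat h<-3\beta\}\le n^{o(1)}(\kappa\sigma+\sigma^2)/\beta^2\le n^{o(1)}\beta^2\sigma. \tag{A.20}$$

Write $\hat h-\tilde h=h_1+h_2$, where $h_1$ is the restriction to $\{|\hat h|\le3\beta\}$. Then $h_1^2\le8(\beta/\kappa)\psi(\hat h-\tilde h)$. By (A.18)–(A.20),

$$E\,\nu h_1^2\le n^{o(1)}\beta\sigma,\qquad E\,\nu|h_2|\le n^{o(1)}\beta^2\sigma.$$

*Step 3: Returning to the image.* Let $w=\sum_{j\in U}\operatorname{sign}(v_j)w_j$. Fact 1b and (A.11) give $\nu w^2\prec1/\sigma$ and $\sup|w|\prec1/\sigma$. Therefore

$$E\sum_{j\in U}|v_j|=E\,\nu\big(w(h_1+h_2)\big)\le n^{o(1)}(\beta^{1/2}+\beta^2).$$

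Outside $U$ we have $v_j=\hat x_j$ and $\tau_j-\xi_j\ge\sigma/\log n$. By (A.18), $E\sum_{j\notin U}|v_j|\le n^{o(1)}\kappa$. This proves (4.2). ∎

### G. Proof of Part 2)

We compute the expected total response $t\int\Delta\,d\mu$ to an appended event. We then show that the isolated voxels of $S\cap\tilde S$ account for almost all of it, and that further nonzero voxels would add to it, however faint they were.

*Step 1: The total response.* A voxel of $\tilde S\setminus S$ has either $|\xi_j-\tau_j|\le\eta\sigma$ or $|v_j|\ge c\eta/K$. Take $\eta$ to be a sufficiently small power of $1/n$. Then (A.7) and (4.2) give

$$E|\tilde S\setminus S|\le n^{-c}K. \tag{A.21}$$

Let $B$ consist of the voxels in $S\cap\tilde S$ with no other voxel of $U$ within distance $\ell$. Put $D=S\setminus B$. Since $S\setminus\tilde S\subset D$, it remains to bound $E|D|$. By (A.10) and (A.21), $E|\tilde S\setminus B|\le n^{-c}K$.

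By (A.1), (A.14) and (A.7),

$$tE\langle\xi,\tilde x\rangle=tE\int\tilde\Delta\,d\mu\le E|\tilde S|+n^{-c}K.$$

By (A.4) and (4.2), $tE|\langle\xi,v\rangle|\le n^{-c}K$. Hence (A.15) gives

$$tE\int\Delta\,d\mu\le E|B|+n^{-c}K. \tag{A.22}$$

*Step 2: The contribution of $B$.* Call a line *good* if $|\hat h(z)|\le\kappa$ and $\Delta(z)\le\kappa^2$. By (A.15) and the bound on $E\,\nu\psi(\hat h)$, the other lines have expected measure at most $n^{o(1)}\sqrt\sigma$. By (A.16), $\nu_t\{|\hat h|>\kappa\}\prec\sqrt\sigma$.

For each line consider the vector with entries $f_j(z)/(tq_j\lambda^*(z))$. Let $y_D$ be its restriction to $D$. Let $y_B$ be its restriction to $B$ if the line is good, and zero otherwise. We have $\int f_j^2/(q_j\lambda^*)\,d\mu=1$ and $\sup_z\sum_{j\in U}f_j(z)\prec K$. Thus

$$tE\int Ay_B(z)\,d\mu\ge E|B|-n^{-c}K. \tag{A.23}$$

For a good line, $\lambda_+\le(1+C\kappa)\lambda^*$. Moreover each term of $[\delta,\delta]$ is at most $\kappa^2$, so $\hat\lambda^z(z_k)\ge(1-C\kappa)\hat\lambda(z_k)$ for all $k$. Define

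$$M_{ij}=\frac{G_{ij}\hat G_{ij}}{q_iq_j},\qquad M'_{ij}=\frac{G_{ij}}{q_iq_j}\,\nu_t\big(f_if_j1\{|\hat h|>\kappa\}\big).$$

Use the lower bound $b$ on the intensities at events with $|\hat h|>\kappa$. For $H=B$ or $H=D$ we obtain

$$t\int[y_B,y_H]\,d\mu\le\sum_{i\in B,\ j\in H}\big((1+C\kappa)M_{ij}+CM'_{ij}\big). \tag{A.24}$$

For any set $H$ of voxels,

$$\sum_{i\in H}M_{ij}\le C\int f_j(z)\sum_{i\in H\cap z}r_{ij}\,d\nu_t(z)\le C\log n, \tag{A.25}$$

with overwhelming probability. The same calculation gives

$$\sum_{i\in B}\sum_jM'_{ij}\le C\log n\int_{|\hat h|>\kappa}\sum_{i\in B}f_i\,d\nu_t\prec K\sqrt\sigma.$$

The voxels of $B$ are more than $\ell$ apart. By the first inequality in (A.25), those farther than $\ell/2$ from $j$ contribute at most $C\ell^{-1}\log n$ to $\sum_{i\in B}M_{ij}$. At most one voxel $i\in B$ remains. By (A.4) and Fact 1c, its contribution is at most $1+n^{-c}$ if $i=j$, and at most $\bar r^2+n^{-c}$ otherwise. Hence, with overwhelming probability,

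$$t\int[y_B,y_B]\,d\mu\le|B|+n^{-c}K, \tag{A.26}$$

$$t\int[y_B,y_D]\,d\mu\le(\bar r^2+n^{-c})|D|+n^{-c}K. \tag{A.27}$$

Define

$$\mathcal E(z)=\Delta(z)-2Ay_B(z)+[y_B,y_B],\qquad I=t\int\mathcal E\,d\mu.$$

Fact 5 gives $\mathcal E\ge[\delta-y_B,\delta-y_B]\ge0$. By (A.22), (A.23) and (A.26),

$$EI\le n^{-c}K. \tag{A.28}$$

*Step 3: Most lines through any voxel are tame.* With overwhelming probability, for all $j$ and $s\ge1$, at most $C\sigma^{-2}s^{d-1}$ events meet the voxels $i$ with $|i-j|\le s$. Multiply (3.3) by $\hat x_i$ and sum over these voxels. Each event contributes at most one, so

$$\sum_{|i-j|\le s}\hat x_i\le Cs^{d-1}/Q.$$

Because $\hat x$ is extreme, the columns indexed by $S$ are linearly independent. Hence also

$$\#\{i\in S:|i-j|\le s\}\le C\sigma^{-2}s^{d-1}.$$

This is the only use of extremality. Summing over dyadic $s$ gives, for every $j$,

$$\int f_j\hat\lambda\,d\mu\le C\log n,\qquad\int f_j\,|S\cap z|\,d\mu\le C\sigma^{-2}\log n.$$

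Call a line *tame* if $\hat\lambda(z)\le\log^2n$ and $|S\cap z|\le\sigma^{-2}\log^2n$. By Markov's inequality, the integral of each $f_j$ over the other lines is at most $C/\log n$. Therefore

$$t\int_{\rm tame}Ay_D(z)\,d\mu\ge(1-C/\log n)|D|. \tag{A.29}$$

*Step 4: The size of $D$.* A tame line with $\Delta>1$ is not good, so $\mathcal E=\Delta>1$ there. On such a line,

$$Ay_D(z)\le C\sigma^2|S\cap z|\le C\mathcal E(z)\log^2n.$$

On a tame line with $\Delta\le1$, Fact 5 and the Cauchy–Schwarz inequality give

$$Ay_D(z)\le[y_D,\delta]\le[y_D,y_B]+\mathcal E(z)^{1/2}[y_D,y_D]^{1/2}.$$

On these lines $\lambda_+\le2\log^2n$. All intensities are at least $b$, so by (A.25) the integral of $t[y_D,y_D]$ over them is at most $C|D|\log^3n$. Combining these bounds with (A.27) and (A.29), we obtain

$$(1-\bar r^2-o(1))|D|\le n^{-c}K+CI\log^2n+C\big(I|D|\log^3n\big)^{1/2}.$$

Since $\bar r<1$, it follows that $|D|\le Cn^{-c}K+CI\log^3n$ with overwhelming probability. By (A.28), $E|D|\le n^{-c}K$. Together with (A.21), this proves (4.3). ∎

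### H. Proof of the Corollaries

Suppose first that $\Theta(u,s)$ is continuous, uniformly Lipschitz in $s$, and zero at $s=0$. By (A.2), (A.11) and (A.13),

$$\operatorname{Var}\Big(\frac1\Lambda\sum_j\Theta(u_j,\Lambda\tilde x_j)\Big)\le\frac{C_\Theta}{tQ^2}\,E\sum_{i,j\in U}G_{ij}\le\frac{n^{o(1)}}Q.$$

Replacing $\tilde x$ by $\hat x$ changes the normalized sum by at most $C_\Theta\|v\|_1$.

Take $\Theta(u,s)=\zeta(u)s$. Since $E\tilde x=x^*$, this proves the second assertion of Corollary 5.2. The first follows from the case $\zeta=1$, from (4.2), and from $\sum_{j\in\tilde S}x_j^*\prec1/R$.

If $\Theta$ is Lipschitz with compact support in $s>0$, then (A.6) identifies the limit of the mean, and (5.2) follows.

To pass to bounded continuous $\Theta$, we must control the very faint and very bright voxels. For small $\eta>0$, the number of $j\in S$ with $\Lambda\hat x_j\notin[\eta,1/\eta]$ is at most

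$$\#\{j\in\tilde S:\Lambda\tilde x_j\notin[2\eta,1/(2\eta)]\}+|S\setminus\tilde S|+\Lambda\|v\|_1/\eta.$$

By (A.6) and Theorem 4.1, its expectation is at most $(C\eta+o(1))\Lambda$. Approximate $\Theta$ uniformly on $\Omega\times[\eta,1/\eta]$ and let $\eta\to0$. This proves (5.2), and the case $\Theta=1$ is (5.1). ∎
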